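\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Wset}{\mathcal{W}^{\mathrm{mm}}}
\newcommand{\Wmm}{W^{\mathrm{mm}}}
\newcommand{\Wfin}{W^{\mathrm{fin}}}
\newcommand{\dm}{\diamond}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title{Attention as a Support Vector Machine\\ for All Data and Nonlinear Heads}
\author{Claude}
\date{Autonomous unpublished manuscript}

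\begin{document}
\maketitle

\begin{abstract}
Tarzanagh, Li, Thrampoulidis and Oymak showed that the regularization path of a one-layer transformer converges in direction to a hard-margin SVM over tokens. Their theorem needs a linear head, a unique best token in each input, and separability of these tokens. We remove all three hypotheses.
\textbf{(1)} For every dataset and every continuous subanalytic head and loss, either the risk has a finite minimizer, or the path converges in direction to the best of finitely many hard-margin SVMs. At radius $R$, the error is $O(\log R/R)$ for the combined key-query matrix, which is sharp. For factorized weights of width at least the smaller of sample size and dimension, the objective is the nuclear norm. The error is then polynomially small, and can be as large as $R^{-1/2}$.
\textbf{(2)} For almost all datasets and heads without flat parts, the limit is the multi-token SVM that those authors proposed from experiments. The combined matrix equals $R$ times the SVM direction, plus a fixed matrix, plus a vanishing error.
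\textbf{(3)} For ReLU heads in the overparameterized regime we give the constraints explicitly. They show that the proposed SVM is the wrong limit on an open set of data for the head used in those experiments.
\end{abstract}

\section{Introduction}

An attention layer \cite{VSP17} replaces a sequence of tokens by softmax-weighted averages. To discard a token completely it must send its weights to infinity, and the direction in which they diverge describes what the layer has learned. We study this direction in the model of \cite{TLTO23}. The data are labels $Y_i\in\{-1,1\}$, inputs $X_i\in\R^{T\times d}$ with rows $x_{it}$, and queries $z_i\in\R^d$, for $i\in[n]$. Self-attention is the case $z_i=x_{i1}$. With softmax $\mathbb S$, a fixed head $h$ and a loss $\ell$, the risk is
\begin{equation}\label{eq:risk}
\Lc(W)=\frac1n\sum_{i=1}^n\ell\Big(Y_i\,h\big(X_i^\top\mathbb S(X_iWz_i)\big)\Big).
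\end{equation}
The matrix $W\in\R^{d\times d}$ is trained directly or as a product $KQ^\top$. The \emph{regularization path} minimizes $\Lc$ over a ball whose radius $R$ grows.

Theorem 2 of \cite{TLTO23} finds the limit of this path when $h(x)=v^\top x$, each input has a unique token of highest score $\gamma_{it}=Y_iv^\top x_{it}$, and one matrix ranks all these tokens first. The limit is the max-margin separator of those tokens, in Frobenius norm for $W$ and in nuclear norm for $(K,Q)$. The proof rests on knowing in advance that attention to any other token raises the loss. That fails when the best tokens cannot be separated, and when the head prefers a mixture of tokens. For the latter case, Section 6 of \cite{TLTO23} proposes a generalized SVM and tests it numerically.

\begin{quote}
\textbf{Q:} Does the regularization path solve an SVM on every dataset and for general heads? If so, which SVM, and at what rate?
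\end{quote}

Our answers are as follows.
\begin{itemize}
\item \textbf{An SVM equivalence for all data (Sec.~\ref{sec:all}).} Whenever the risk has no finite minimizer, the path converges in direction to the least-norm points of a finite union of polyhedra (Theorem~\ref{thm:all}). The union is the same for both parameterizations. We find the excess risk up to a constant factor and the sharp directional rate for $W$, and we show that $(K,Q)$ can be polynomially slower.
\item \textbf{The generalized SVM for almost all data (Sec.~\ref{sec:gen}).} For heads without flat parts and any $n,T,d$, the union is the feasible set of the generalized SVM. We also prove the proposed decomposition into a directional and a finite component, with vanishing error (Theorem~\ref{thm:gen}). For linear heads, the path selects the best \emph{separable} tokens (Corollary~\ref{cor:lin}).
\item \textbf{ReLU heads (Sec.~\ref{sec:relu}).} Under overparameterization, we describe the constraints by a combinatorial rule (Theorem~\ref{thm:relu}). For $h(x)=\mathbf 1^\top\mathrm{ReLU}(x)$, the generalized SVM mispredicts the path on an open set of data (Corollary~\ref{cor:fail}).
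\end{itemize}

\noindent\textbf{Overview.} Section~\ref{sec:prelim} defines the paths and the SVMs, and Sections~\ref{sec:all}--\ref{sec:relu} state the results. Section~\ref{sec:related} compares them with earlier work, and Section~\ref{sec:disc} lists open problems. The appendix contains the proofs.

\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Notation.} We write $\|\cdot\|_F$, $\|\cdot\|_\star$ and $\|\cdot\|_\infty$ for the Frobenius, nuclear and entrywise maximum norms, and $\dm$ stands for either $F$ or $\star$. The orthogonal projection onto $U$ is $\Pi_U$, and $\Omega\subset\R^T$ is the probability simplex. Constants, including those in $O(\cdot)$ and $\Theta(\cdot)$, may depend on the data, $h$ and $\ell$. Put
\[
s_i(W)=\mathbb S(X_iWz_i),\qquad G_i(x)=\tfrac1n\ell(Y_ih(x)),\qquad \Phi(s)=\sum_iG_i(X_i^\top s_i).
\]
We call $s(W)=(s_i(W))_i\in\Omega^n$ the attention map, so $\Lc(W)=\Phi(s(W))$. Let $\Lc_\star=\inf\Lc$, and let $E(W)=\Lc(W)-\Lc_\star$ be the excess risk. ``Almost all datasets'' refers to Lebesgue measure with fixed labels. It covers both free queries and the case $z_i=x_{i1}$.

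\smallskip
\noindent\textbf{Regularization paths.} For $K,Q\in\R^{d\times m}$, take any minimizers
\[
W^\dm_R\in\operatorname*{arg\,min}_{\|W\|_\dm\le R}\Lc(W),\qquad
(K_R,Q_R)\in\operatorname*{arg\,min}_{\|K\|_F^2+\|Q\|_F^2\le 2R}\Lc(KQ^\top).
\]
As noted in \cite{TLTO23}, the feasible products $KQ^\top$ are the matrices of rank at most $m$ and nuclear norm at most $R$. Projecting the rows of $W$ onto the span of the queries preserves $\Lc$ and does not increase $\|W\|_\star$. Hence \emph{for $m\ge\min(n,d)$, the product $K_RQ_R^\top$ is a valid choice of $W_R^\star$}. Every statement about $W_R^\star$ below applies to it.

\begin{assumption}\label{ass:sub}
The functions $h:\R^d\to\R$ and $\ell:\R\to\R$ are continuous and have subanalytic graphs \cite{BM88}.
\end{assumption}

This class contains all real-analytic functions and is closed under sums, products, maxima and composition. It includes networks of any depth with ReLU, GELU, tanh or softmax units, and the logistic, exponential, hinge and square losses.

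\subsection{Hard-margin problems over tokens}

Given nonempty sets $O_i\subseteq[T]$ of selected tokens, the generalized SVM of \cite{TLTO23} is
\begin{equation}\tag{Gen-SVM}\label{gensvm}
\min_W\|W\|_\dm\quad\text{subject to}\quad (x_{it}-x_{i\tau})^\top Wz_i
\begin{cases}=0,& t,\tau\in O_i,\\ \ge1,& t\in O_i,\ \tau\notin O_i,\end{cases}
\qquad i\in[n].
\end{equation}
When $O_i=\{\alpha_i\}$ for all $i$, this is their Att-SVM, and we call $\alpha$ \emph{separable} if it is feasible. A feasible $W$ has the property that $rW$ gives weight $O(e^{-r})$ to the discarded tokens. In general we do not know which tokens to discard, so we ask for the same decay of the excess risk.

\begin{definition}[Unit-margin matrices]\label{def:F}
Let $\Fc$ be the set of $W$ for which some bounded family $(\Delta_r)_{r\ge0}$ of matrices satisfies $E(rW+\Delta_r)=O(e^{-r})$ as $r\to\infty$.
\end{definition}

We denote by $C_\dm$ and $\Wset_\dm$ the value and the solution set of
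\begin{equation}\tag{Risk-SVM}\label{risksvm}
\min_W\|W\|_\dm\quad\text{subject to}\quad W\in\Fc.
\end{equation}
In the setting of \cite[Theorem 2]{TLTO23} with $\ell'<0$, the excess risk is comparable to the total weight on non-optimal tokens. In that case \eqref{risksvm} is their Att-SVM.

\section{The Implicit Bias of Attention on Arbitrary Data}\label{sec:all}

Definition~\ref{def:F} only involves straight rays, while the risk is nonconvex and might decrease fastest along a curve. Our first theorem shows that rays are optimal up to a constant factor, and that finitely many linear constraints describe the good rays.

\begin{theorem}\label{thm:all}
Suppose Assumption~\ref{ass:sub} holds, and fix any dataset.
\begin{enumerate}
\item[(a)] The set $\Fc$ is a nonempty finite union of polyhedra. Each is given by constraints $\ip{B}{W}\ge1$ or $\ip{B}{W}\ge0$, where the matrices $B$ lie in the span of the features $(x_{it}-x_{i\tau})z_i^\top$. Moreover, $0\in\Fc$ if and only if $\Lc$ attains its infimum.
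\end{enumerate}
If $\Lc$ does not attain its infimum, then the following hold as $R\to\infty$.
\begin{enumerate}
\item[(b)] For $\dm\in\{F,\star\}$ and some $\theta>0$,
\[
E(W_R^\dm)=\Theta\big(e^{-R/C_\dm}\big),\qquad
\dist\Big(\frac{W^\dm_R}{R},\frac{\Wset_\dm}{C_\dm}\Big)=O(R^{-\theta}).
\]
\item[(c)] The set $\Wset_F$ is finite, and
$\displaystyle\dist\Big(\frac{W^F_R}{R},\frac{\Wset_F}{C_F}\Big)=O\Big(\frac{\log R}{R}\Big)$.
\end{enumerate}
\end{theorem}

If the infimum is attained, the path consists of global minimizers for large $R$, and nothing forces it to diverge. The proof uses only that the logits are linear in the parameter and that $\Phi$ is continuous and subanalytic. It therefore also applies to causal masks, sequence-to-sequence losses and parallel attention heads, with the corresponding features.

The next proposition shows that the rate in (c) is sharp, that it does not extend to factorized weights, and that a condition on $m$ is needed.

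\begin{proposition}\label{prop:sharp}
There are instances with $d=2$ and $T=3$ that satisfy Assumption~\ref{ass:sub}, have $\Wset_F=\Wset_\star=\{e_1e_1^\top\}$, and behave as follows.
\begin{enumerate}
\item[(a)] With $n=1$ and a linear head, $\|W_R^F/R-e_1e_1^\top\|_F\ge(1-o(1))\log R/R$.
\item[(b)] With $n=m=2$, $\|K_RQ_R^\top/R-e_1e_1^\top\|_F\ge cR^{-1/2}$ for some $c>0$ and all large $R$.
\item[(c)] With $n=2$ and $m=1$, the product $K_RQ_R^\top$ does not converge in direction to $e_1e_1^\top$, although this matrix has rank one and $E(K_RQ_R^\top)\to0$.
\end{enumerate}
\end{proposition}

\section{The Generalized SVM Equivalence for Almost All Data}\label{sec:gen}

We now compute $\Fc$ for typical data. Call $x$ a \emph{critical point} of $h$ if $h(x')-h(x)\le o(\|x'-x\|)$ as $x'\to x$, or if the same holds for $-h$. For differentiable $h$ this means $\nabla h(x)=0$.

\begin{assumption}[No flat parts]\label{ass:flat}
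The loss is $C^1$ with $\ell'<0$. The head is locally Lipschitz and has at most countably many critical points. No two of its local maximizers have the same value, and neither do two of its local minimizers.
\end{assumption}

Nonzero linear heads qualify, as do the heads $v^\top x-\lambda\|x\|^2$ with $\lambda>0$ from \cite[Section 6.1]{TLTO23}. So does any standard network with a generic linear skip connection.

\begin{lemma}\label{lem:skip}
If $h_0$ is locally Lipschitz and subanalytic, then $h(x)=h_0(x)+v^\top x$ meets the conditions on the head in Assumption~\ref{ass:flat} for almost every $v$.
\end{lemma}

\begin{theorem}\label{thm:gen}
Suppose Assumptions~\ref{ass:sub} and~\ref{ass:flat} hold, and fix any $n,T,d$. For almost all datasets, either $\Lc$ attains its infimum or the following hold.
\begin{enumerate}
\item[(a)] There is $s^\star\in\Omega^n$ such that $s(W)\to s^\star$ whenever $E(W)\to0$.
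\item[(b)] The set $\Fc$ is the feasible set of \eqref{gensvm} with $O_i=\supp s_i^\star$. Hence $W_R^F$ and $W_R^\star$ converge in direction to its Frobenius and nuclear norm solution sets, respectively.
\item[(c)] Let $\Wmm$ be its unique Frobenius norm solution. There is a matrix $\Wfin$ such that
\begin{equation}\label{eq:decomp}
W_R^F=R\,\frac{\Wmm}{\|\Wmm\|_F}+\Wfin+o(1),
\end{equation}
and $(x_{it}-x_{i\tau})^\top\Wfin z_i=\log(s^\star_{it}/s^\star_{i\tau})$ for all $t,\tau\in O_i$.
\end{enumerate}
\end{theorem}

Equation~\eqref{eq:decomp} is the decomposition proposed for gradient descent in \cite[Section 6]{TLTO23}, proved here for the regularization path. It gives the directional rate $O(1/R)$.

The difficulty is that, without overparameterization, the optimum may discard tokens that would lower the loss. We show that such a token never has the smallest margin, so its weight is of lower order. For linear heads this leads to a simple statement.

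\begin{corollary}\label{cor:lin}
In Theorem~\ref{thm:gen}, let $h(x)=v^\top x$ with $v\ne0$. For almost all datasets on which $\Lc$ does not attain its infimum, $O_i=\{\alpha_i\}$, where
\[
\alpha=\operatorname*{arg\,min}_{\alpha'\ \mathrm{separable}}\ \sum_i\ell(\gamma_{i\alpha'_i}).
\]
This minimizer is unique. It is locally optimal in the sense of \cite{TLTO23}: $\gamma_{i\tau}<\gamma_{i\alpha_i}$ whenever the constraint for $(i,\tau)$ is active at $\Wmm$. Further, let $m$ be any width for which \eqref{gensvm} with $\dm=\star$ and the added constraint $\mathrm{rank}(W)\le m$ is feasible. Then $K_RQ_R^\top$ converges in direction to the solution set of that problem.
\end{corollary}

The selection $\alpha$ differs from the highest-scoring tokens on an open set of data. For example, take $d=v=1$, $n=T=2$, $\ell(u)=-u$, labels $(1,-1)$, queries $(1,4)$, $x_{11}-x_{12}=3$ and $x_{21}-x_{22}=1$. Up to an additive constant,
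\[
2\Lc(W)=\frac{3}{1+e^{3W}}-\frac{1}{1+e^{4W}}\ \ge\ \frac{1}{1+e^{3W}}>0 .
\]
The infimum is approached only as $W\to+\infty$, so $\alpha=(1,1)$. The highest-scoring tokens $(1,2)$ are not separable. The same argument applies to nearby data.

\section{An Explicit SVM for ReLU Heads}\label{sec:relu}

A ReLU network can be constant on an open set, which violates Assumption~\ref{ass:flat}. Let $h$ be continuous and affine on each of finitely many polyhedra covering $\R^d$. The set of best attention vectors for input $i$,
\[
\Mc_i=\operatorname*{arg\,max}_{s\in\Omega}\ Y_ih(X_i^\top s),
\]
is a finite union of polytopes. Fix one such representation and call its polytopes the \emph{pieces} of $\Mc_i$. For $\zeta\ge0$, the tokens whose logits are within $\zeta$ of the top are
\[
N_i^\zeta(W)=\Big\{t:\ x_{it}^\top Wz_i\ge\max_\tau x_{i\tau}^\top Wz_i-\zeta\Big\}.
\]

\begin{theorem}\label{thm:relu}
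Let $h$ be as above, and let $\ell$ be subanalytic and $C^1$ with $\ell'<0$. Suppose the queries are linearly independent and the tokens of each input are affinely independent. Then $W\in\Fc$ if and only if each $\Mc_i$ has a piece $P$ such that
\begin{equation}\label{eq:level}
N_i^\zeta(W)\in\{\supp p:\ p\in P\}\qquad\text{for all }\zeta\in[0,1).
\end{equation}
\end{theorem}

The independence conditions hold for almost all datasets when $d\ge\max(T-1,n)$. If each $\Mc_i$ is a point, \eqref{eq:level} gives the constraints of \eqref{gensvm}. In general it is weaker. A token can be harmful at large weight and harmless at small weight, and such a token needs only margin zero.

\begin{corollary}\label{cor:fail}
Let $h(x)=\mathbf 1^\top\mathrm{ReLU}(x)$, let $\ell$ be as in Theorem~\ref{thm:relu}, and let $n=T=d=2$. On a nonempty open set of cross-attention datasets, $W_R^\dm/R$ converges to a nonzero limit that is not a positive multiple of a solution of \eqref{gensvm} for any choice of $(O_i)$. This holds for both norms.
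\end{corollary}

\section{Related work}\label{sec:related}

\subsection{Implicit regularization and tame geometry}

Margin maximization along the regularization path of a linear classifier goes back to \cite{RZH03}, and \cite{JDST20} relates this path to gradient descent. The split into a divergent and a finite component on nonseparable data appears in \cite{JT19}. For gradient descent on logistic regression, \cite{SHN18} shows that generic data have positive dual variables and a bounded residual. We use the same genericity idea for Theorem~\ref{thm:gen}(c). These works treat convex risks.

In place of convexity we use logarithmic limit sets, the real counterpart of tropical varieties. Alessandrini \cite{Ale13} proved that they are polyhedral for the class of sets that we need, by taking limits along rays. Appendix~\ref{app:tame} follows that approach and proves the quantitative statements that our rates require. Generic linear perturbations as in Lemma~\ref{lem:skip} are a standard tool \cite{DIL16}. The square root in Proposition~\ref{prop:sharp}(b) is the one familiar from semidefinite error bounds \cite{Stu00}.

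\subsection{Attention and max-margin token selection}

The connection between attention and SVMs is due to \cite{TLZO23} and \cite{TLTO23}. Both papers also cover certain nonlinear heads, under hypotheses saying that attention to tokens outside a designated set hurts. The closest result to Theorem~\ref{thm:gen} is \cite{LHI24}, on next-token prediction with a linear head aligned with the vocabulary. It obtains the limiting direction and the limit of the projection onto the finite subspace, for gradient descent and for the regularization path. We allow nonlinear heads and control the whole residual. Extensions to $\ell_p$ norms are in \cite{JTA24}.

A parallel line of work studies training trajectories. It includes rates for normalized gradient descent on nearly orthogonal tokens \cite{VDT24}, the nuclear norm bias of gradient flow \cite{SCWZ24}, and a max-margin bias under square loss in a match-and-copy model \cite{GCB26}. Those results concern specific algorithms on structured data, and ours do not imply them.

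\section{Discussion and Open Problems}\label{sec:disc}

The max-margin bias of the regularization path needs neither separable best tokens nor a linear head. The head and the data determine the constraints, and the parameterization determines the norm. Three questions remain.
\begin{itemize}
\item \textbf{Gradient descent.} Our theorems describe global minimizers on growing balls. We make no claim about gradient descent, which can select other tokens \cite{TLTO23}.
\item \textbf{Factorized weights.} The exponent $\theta$ cannot exceed $1/2$ in general, and we do not know whether it can be arbitrarily small. For $m<\min(n,d)$, Proposition~\ref{prop:sharp}(c) shows that a different description is needed.
\item \textbf{Several trained layers.} Later logits are then nonlinear in the parameters, and our argument does not apply.
\end{itemize}

\appendix
\paragraph{Roadmap.} Appendix~\ref{app:tame} proves two geometric lemmas. Appendices~\ref{app:all}, \ref{app:gen} and~\ref{app:relu} prove the results of Sections~\ref{sec:all}, \ref{sec:gen} and~\ref{sec:relu}.

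\section{Auxiliary Lemmas on Tame Sets}\label{app:tame}

``Definable'' refers to $\R_{\rm an}^{\R}$, the real field with restricted analytic functions and all real power functions. Definable sets include the compact subanalytic sets and are closed under first-order definitions. This structure is o-minimal and polynomially bounded \cite{Mil94a}. We use the following consequence \cite{Mil94b,DM96}.

\begin{quote}
\textbf{(P)} A bounded definable function $\varphi:(a,\infty)\to\R$ has a limit $\varphi_\infty$, and $\varphi(t)=\varphi_\infty+O(t^{-\kappa})$ for some $\kappa>0$.
\end{quote}

Call $A\subseteq\R^N$ \emph{tame} if its image under the coordinatewise exponential is definable. The exponential turns affine inequalities into inequalities between monomials with real exponents. So any set with a first-order definition in terms of tame sets and affine inequalities is tame. By (P), a bounded function on a half-line with tame graph converges exponentially fast at $+\infty$. Distances in this appendix use $\|\cdot\|_\infty$.

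\begin{lemma}[Limit along a ray]\label{lem:ray}
Let $A\subseteq\R^N$ be tame and $w\in\R^N$. The set
\[
A_w=\{x:\ \dist(x,A-rw)\to0\text{ as }r\to\infty\}
\]
is tame, closed and invariant under translation by $\R w$. There is $\delta\in(0,1)$ such that, for all large $r$, every point $x$ with $\|x\|_\infty\le\delta r$ in one of the sets $A-rw$ and $A_w$ is within $e^{-\delta r}$ of a point of the other.
\end{lemma}

\begin{proof}
The first claims follow from the definition. Let $\sigma:\R^N\to(0,1)^N$ be the coordinatewise logistic map. For $y\in[0,1]^N$, put
\[
Z_r=\sigma(A-rw)\cup\partial[0,1]^N,\qquad \varphi_r(y)=\dist(y,Z_r).
\]
The function $(t,y)\mapsto\varphi_{\log t}(y)$ is bounded and definable. By (P), $\varphi_r$ converges pointwise to a definable function $\varphi$. The convergence is uniform, since each $\varphi_r$ is $1$-Lipschitz. Applying (P) to $\sup_y|\varphi_{\log t}(y)-\varphi(y)|$ gives $\sup|\varphi_r-\varphi|\le e^{-3\delta r}$ for some $\delta\in(0,1)$ and all large $r$.

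Let $Z=\{\varphi=0\}$, so that $Z\cap(0,1)^N=\sigma(A_w)$. We have $\varphi\le\dist(\cdot,Z)$ because $\varphi$ is $1$-Lipschitz. Taking a limit point of nearest points in the closures of $Z_r$ gives the reverse inequality. Thus $Z_r$ and $Z$ are at Hausdorff distance at most $e^{-3\delta r}$.

If $\|x\|_\infty\le\delta r$, then $\sigma(x)$ is at least $e^{-\delta r}/2$ away from the boundary of the cube. For large $r$, the ball of radius $2e^{-3\delta r}$ around $\sigma(x)$ therefore lies in the open cube, and $\sigma^{-1}$ is $8e^{\delta r}$-Lipschitz on it. If $\sigma(x)$ belongs to one of $Z_r$ and $Z$, this ball contains a point of the other. Its preimage is within $16e^{-2\delta r}\le e^{-\delta r}$ of $x$.
\end{proof}

\begin{lemma}[Polyhedral approximation]\label{lem:fan}
Every nonempty tame set $A\subseteq\R^N$ is at finite Hausdorff distance from a finite union $\Sigma$ of closed polyhedral cones.
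\end{lemma}

\begin{proof}
We use induction on $N$, the case $N=0$ being trivial. Fix $w$ with $\|w\|_\infty=1$ and an index $j$ with $w_j\ne0$. Then $A_w=(A_w\cap\{x_j=0\})+\R w$, and the slice is a tame subset of $\R^{N-1}$. If $A_w\neq\emptyset$, induction gives a finite union $\Sigma_w$ of polyhedral cones at Hausdorff distance less than some $c_w<\infty$ from $A_w$. Otherwise put $\Sigma_w=\emptyset$.

Let $\delta_w$ be given by Lemma~\ref{lem:ray}. The set $H_w(\epsilon)=\{rw+x:r\ge0,\ \|x\|_\infty\le\epsilon r\}$ is a polyhedral cone with $w$ in its interior. By compactness of the sphere, finitely many cones $H_w(\delta_w/4)$ cover $\R^N$. For these $w$, put
\[
\Sigma=\{0\}\cup\bigcup_w\big(\Sigma_w\cap H_w(\delta_w/2)\big).
\]
Both $A$ and $\Sigma$ are nonempty, so it suffices to consider points of large norm.

Write such a point of $A$ as $rw+x$, with $\|x\|_\infty\le\delta_wr/4$ and $r$ large. By Lemma~\ref{lem:ray} it is within $1$ of $A_w$, hence within $c_w+1$ of a point of $\Sigma_w$. That point lies in $H_w(\delta_w/2)$ once $\delta_wr/4\ge c_w+1$. Conversely, a point of $\Sigma_w\cap H_w(\delta_w/2)$ of large norm is within $c_w$ of some $rw+x$ with $x\in A_w$, $\|x\|_\infty\le\delta_wr$ and $r$ large. By Lemma~\ref{lem:ray} it is within $c_w+1$ of $A$.
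\end{proof}

\section{The Regularization Path on Arbitrary Data}\label{app:all}

\subsection{Proof of Theorem~\ref{thm:all}}

Consider
\[
A=\{(W,r):\ r\ge0,\ E(W)\le e^{-r}\}.
\]
Each $\exp(x_{it}^\top Wz_i)$ is a monomial with real exponents in the variables $e^{W_{ab}}$. By Assumption~\ref{ass:sub}, $\Phi$ is definable on the compact set $\Omega^n$. So $A$ is tame, and it contains points with every $r\ge0$. Let $\Sigma$ be given by Lemma~\ref{lem:fan}.

\smallskip
\noindent\textbf{Step 1: Proof of (a).} We claim that
\begin{equation}\label{eq:slice}
\Fc=\{W:\ (W,1)\in\Sigma\}.
\end{equation}
By Definition~\ref{def:F}, $W\in\Fc$ exactly when the ray $\{r(W,1):r\ge0\}$ stays within bounded distance of $A$, or equivalently of $\Sigma$. Since $\Sigma$ is a closed cone, this means $(W,1)\in\Sigma$. As $\Sigma$ has points with positive last coordinate, $\Fc\ne\emptyset$.

Let $\mathcal N$ be the orthogonal complement of the features. The definition of $\Fc$ gives $\Fc+\mathcal N=\Fc$ and $\lambda\Fc\subseteq\Fc$ for $\lambda\ge1$. Hence $\Fc$ is the union, over the cones $\Sigma'$ making up $\Sigma$, of the polyhedra
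\[
\mathcal N+\{W:\ (W,\lambda)\in\Sigma'\text{ for some }\lambda\ge1\}.
\]
Take a defining inequality $\ip BW\ge b$ of a nonempty one. Then $B\perp\mathcal N$. The polyhedron is stable under scaling by $\lambda\ge1$, so a negative $b$ can be replaced by $0$. A positive $b$ can be normalized to $1$.

Finally, $0\in\Fc$ gives a bounded minimizing sequence, hence a minimizer. The converse is immediate.

\smallskip
\noindent\textbf{Step 2: Proof of (b).} From now on $E>0$ everywhere, and $C_\dm>0$. Every $(W,r)\in A$ is within bounded distance of some $(W',r')\in\Sigma$. By \eqref{eq:slice}, $\|W'\|_\dm\ge C_\dm r'$, which is trivial if $r'\le0$. So, for a constant $C$,
\begin{equation}\label{eq:lower}
\|W\|_\dm\ge C_\dm r-C\qquad\text{for all }(W,r)\in A.
\end{equation}
Applying Definition~\ref{def:F} to an element of $\Wset_\dm$ gives $E(W_R^\dm)=O(e^{-R/C_\dm})$. Together with \eqref{eq:lower}, this yields
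\[
r(R):=-\log E(W_R^\dm)=R/C_\dm+O(1).
\]
Take $(W',r')\in\Sigma$ within bounded distance of $(W_R^\dm,r(R))$. For large $R$, the matrix $V=W'/r'$ lies in $\Fc$ and equals $C_\dm W_R^\dm/R+O(1/R)$. In particular, $\|V\|_\dm\le C_\dm+O(1/R)$.

On the compact semialgebraic set $\Fc\cap\{\|\cdot\|_\dm\le C_\dm+1\}$, the continuous semialgebraic functions $\|\cdot\|_\dm-C_\dm$ and $\dist(\cdot,\Wset_\dm)$ have the same zeros. By the \L ojasiewicz inequality \cite[Corollary 2.6.7]{BCR98}, the second is at most a constant times a positive power of the first. This proves (b).

\smallskip
\noindent\textbf{Step 3: The set of residuals.} Let $\dm=F$. Each polyhedron has one point of least norm, so $\Wset_F$ is finite. Write $r=r(R)$. By (b), for each $R$ we can choose $M\in\Wset_F$ so that
\[
\Delta_R:=W_R^F-rM=o(r).
\]
We treat each $M$ that occurs for arbitrarily large $R$ separately. Apply Lemma~\ref{lem:ray} with $w=(M,1)$, and put $\Dc=\{\Delta:(\Delta,0)\in A_w\}$. This set is closed and tame. We claim that, for large $R$,
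\begin{align}
&\dist(\Delta_R,\Dc)=O(e^{-\delta r}),\label{eq:near}\\
&R\le\|rM+\Delta\|_F+O(e^{-\delta r})\quad\text{uniformly over $\Delta\in\Dc$ with }\|\Delta\|_\infty\le\delta r.\label{eq:compete}
\end{align}
Indeed, $(\Delta_R,0)\in A-rw$ is within $e^{-\delta r}$ of some $(\Delta,\rho)\in A_w$, and $\Delta-\rho M\in\Dc$ by translation invariance. This gives \eqref{eq:near}. For \eqref{eq:compete}, use the lemma at $\tilde r=r+2e^{-\delta r}$. It gives $(W,r')\in A$ within $e^{-\delta r}$ of $(\tilde rM+\Delta,\tilde r)$. Then $r'>r$, so $E(W)<E(W_R^F)$, which forces $\|W\|_F>R$.

\smallskip
\noindent\textbf{Step 4: Proof of (c).} For large $\rho$, let
\[
\beta(\rho)=\min\{\ip M\Delta:\ \Delta\in\Dc,\ \|\Delta\|_\infty\le\rho\}.
\]
This function is nonincreasing and has a tame graph. For fixed $\Delta\in\Dc$, \eqref{eq:lower} gives $\|tM+\Delta\|_F\ge t\|M\|_F-C-o(1)$ as $t\to\infty$. Hence $\ip M\Delta\ge-C\|M\|_F$, and $\beta$ is bounded. Therefore $\beta(\rho)=\beta_\infty+O(e^{-\kappa\rho})$ for some $\kappa>0$, where $\beta_\infty=\inf_\Dc\ip M\cdot$.

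Square \eqref{eq:compete} and use $\|rM+\Delta_R\|_F\le R$. For every $\Delta$ as in \eqref{eq:compete},
\begin{equation}\label{eq:key}
2r\big(\ip M{\Delta_R}-\beta_\infty\big)+\|\Delta_R\|_F^2
\ \le\ 2r\big(\ip M\Delta-\beta_\infty\big)+\|\Delta\|_F^2+o(1).
\end{equation}
By \eqref{eq:near}, the first term on the left is at least $-o(1)$. Choose $\Delta$ attaining $\beta(\kappa^{-1}\log r)$. The right side is then $O(\log^2r)$, so $\Delta_R=O(\log r)$. Since $r=R/C_F+O(1)$, this proves (c). \qed

\medskip
The same inequality identifies the residual when $\beta_\infty$ is attained.

\begin{lemma}\label{lem:residual}
Suppose $\Lc$ does not attain its infimum and $\Wset_F=\{M\}$. Suppose $\ip M\cdot$ attains its minimum on $\Dc$ and has a unique minimizer $\Delta^\circ$ of least Frobenius norm. Then, with $\bar M=M/\|M\|_F$,
\[
W_R^F-R\bar M\ \to\ \Delta^\circ-\ip{\bar M}{\Delta^\circ}\bar M .
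\]
\end{lemma}

\begin{proof}
Taking $\Delta=\Delta^\circ$ in \eqref{eq:key} gives $\limsup\|\Delta_R\|_F\le\|\Delta^\circ\|_F$ and $\ip M{\Delta_R}\to\beta_\infty$. Limit points of $\Delta_R$ lie in $\Dc$ by \eqref{eq:near}, so $\Delta_R\to\Delta^\circ$. Now $\|rM+\Delta_R\|_F\le R\le\|rM+\Delta^\circ\|_F+o(1)$ gives $R=r\|M\|_F+\ip{\bar M}{\Delta^\circ}+o(1)$. Substitute this into $W_R^F=rM+\Delta_R$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}

Take $Y_i=1$, $z_i=e_i$, $\ell(u)=-u$ and
\[
h(a,b)=a-2(a-\tfrac25)_++b_+-2(b-\tfrac25)_+ .
\]
The first input has tokens $0,\,-e_1,\,-e_1-e_2$. On their convex hull $h(a,b)=a$, so in (a) we may use this linear head. The loss of this input is $\omega/(1+\omega)$, where $\omega=e^{-W_{11}}(1+e^{-W_{21}})$. It contributes the constraints $W_{11}\ge1$ and $W_{11}+W_{21}\ge1$ to $\Fc$. The second input, when present, depends only on $We_2$ and has a finite minimizer. So $e_1e_1^\top\in\Fc$ in all three cases. It is the only solution for both norms, because $\|W\|_\star\ge\|W\|_F\ge W_{11}$.

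(a) The first column of $W_R^F$ minimizes $\log\omega$ on the disk of radius $R$. It lies on the boundary and is a positive multiple of $-\nabla\log\omega=(1,1/(1+e^{W_{21}}))$. Thus $W_{11}=W_{21}(1+e^{W_{21}})$, and $W_{21}=(1+o(1))\log R$.

(b) Let the second input have tokens $0,0,e_2$. Its loss depends only on $W_{22}$ and is minimal exactly when the third token has weight $2/5$. So $W=K_RQ_R^\top$ satisfies $W_{22}\to\log(4/3)>0$, and $W_{11}/R\to1$ by Theorem~\ref{thm:all}. Replace both off-diagonal entries by $\sqrt{W_{11}W_{22}}$. The new matrix is positive semidefinite, so its nuclear norm is $\mathrm{tr}\,W\le\|W\|_\star$. The risk is strictly decreasing in $W_{21}$ and independent of $W_{12}$. Optimality therefore forces $W_{21}\ge\sqrt{W_{11}W_{22}}\ge c\sqrt R$.

(c) Let the second input have tokens $0,e_1,e_2$. Its loss is minimal exactly at the weights $(1/5,2/5,2/5)$, that is, at $We_2=(\log2)(1,1)^\top$. The rank-one matrices $(1,1)^\top(t,\log2)$ have $E\to0$ as $t\to\infty$. Hence $W=K_RQ_R^\top$ satisfies $E(W)\to0$, $W_{11}\to\infty$ and $We_2\to(\log2)(1,1)^\top$. Its columns are parallel, so $W_{21}/W_{11}\to1$. \qed

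\section{The Regularization Path on Almost All Data}\label{app:gen}

\subsection{Proof of Lemma~\ref{lem:skip}}

Cell decomposition \cite{DM96}, applied on each unit cube, covers $\R^d$ by countably many $C^2$ submanifolds $S$ on which $h_0$ is $C^2$. If $x\in S$ is critical for $h$, the derivative of $h|_S$ vanishes at $x$. So $v=\nu-\nabla_Sh_0(x)$ for a vector $\nu$ normal to $S$ at $x$. The map $(x,\nu)\mapsto\nu-\nabla_Sh_0(x)$ is $C^1$ on the $d$-dimensional normal bundle. By Sard's theorem almost every $v$ is a regular value, and its preimage is then discrete, hence countable.

Next, let $S$ be a union of two closed balls with rational centers and radii. The function $v\mapsto\max_{x\in S}(h_0(x)+v^\top x)$ is convex, and each maximizer $x$ is a subgradient. So for almost every $v$, the maximizer is unique for all such $S$. Two local maximizers with equal values would contradict this for some $S$. Local minimizers are handled in the same way. \qed

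\subsection{Two genericity lemmas}

A \emph{pattern} is a tuple $O=(O_i)_i$ of nonempty subsets of $[T]$. Given a pattern, let $\alpha_i=\min O_i$ and $f_{it}=(x_{i\alpha_i}-x_{it})z_i^\top$, and put
\[
D_i=\mathrm{span}\{x_{i\alpha_i}-x_{it}:t\in O_i\},\quad
U=\mathrm{span}\{f_{it}:i\in[n],\,t\in O_i\},\quad
\Jc=\{(i,\tau):\tau\notin O_i\}.
\]
We call the pairs in $\Jc$ \emph{masked}. The feasible set of \eqref{gensvm} is
\[
\Cc_O=\{w\in U^\perp:\ \ip{f_j}w\ge1\text{ for all }j\in\Jc\}.
\]
For $w\in\Cc_O$, let $J(w)=\{j\in\Jc:\ip{f_j}w=1\}$. The pattern is \emph{admissible} if $\Jc$ and $\Cc_O$ are nonempty.

\begin{lemma}\label{lem:geometry}
For almost all datasets, any $d+1$ or fewer tokens of an input are affinely independent, and every admissible pattern has the following properties.
\begin{enumerate}
\item[(G1)] The map $W\mapsto(\Pi_{D_i}Wz_i)_i$ is a bijection from $U$ onto $\prod_iD_i$.
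\item[(G2)] For each $w\in\Cc_O$, the functionals $\ip{f_j}\cdot$, $j\in J(w)$, are linearly independent on $U^\perp$.
\item[(G3)] The point $M\in\Cc_O$ of least Frobenius norm equals $\sum_{j\in J(M)}\lambda_j\Pi_{U^\perp}f_j$ with all $\lambda_j>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Affine independence fails only on a proper algebraic set. Fix one of the finitely many patterns. The queries and the differences $x_{i\alpha_i}-x_{it}$, $t\ne\alpha_i$, are independent linear coordinates on the space of datasets. This remains true when $z_i=x_{i1}$. The exceptional sets below are semialgebraic, so Fubini's theorem applies.

(G1) Let $k_i=\min(|O_i|-1,d)=\dim D_i$ and $k=\sum_ik_i$. Always $\dim U\le\min(k,d^2)$. Equality is the nonvanishing of some minor, so it holds almost everywhere if it holds once. For an example, split the first $k$ terms of the cyclic list $e_1,\dots,e_d,e_1,\dots$ into consecutive blocks of lengths $k_i$. Use block $i$ as differences within $O_i$, and set any remaining differences to zero. Choose queries so that any $d$ or fewer are independent. Each $e_a$ is used by $\lfloor k/d\rfloor$ or $\lceil k/d\rceil$ different inputs, so $\dim U=\min(k,d^2)$.

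An admissible pattern has $U^\perp\ne\{0\}$, and hence $\dim U=k$. A matrix in the kernel of the map in (G1) is orthogonal to all generators of $U$. So the map is injective on $U$, and therefore bijective.

(G2) Fix all coordinates except the lengths $t_j>0$ of the masked differences. This fixes $U$. If the functionals indexed by a set $J$ are dependent on $U^\perp$, then $J\subseteq J(w)$ forces $(1/t_j)_{j\in J}$ into a fixed proper subspace. Such lengths form a null set.

(G3) The KKT conditions give the representation with $\lambda_j\ge0$. If $\lambda_j=0$ for some $j\in J(M)$, then $M$ is also the unique solution with constraint $j$ deleted. That solution does not depend on $t_j$, so $\ip{f_j}M=1$ holds for at most one value of $t_j$.
\end{proof}

The head may be nonsmooth, so we differentiate optimal values instead. For nonempty $S\subseteq[T]$, let
\[
V_{i,S}(X_i)=\min\{G_i(X_i^\top s):\ s\in\Omega,\ \supp s\subseteq S\},\qquad V_O=\sum_iV_{i,O_i}.
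\]

\begin{lemma}\label{lem:values}
Under Assumption~\ref{ass:flat}, the following hold at almost all datasets.
\begin{enumerate}
\item[(V1)] Each $V_{i,S}$ is differentiable. With $g_{i,S}=\sum_t\nabla_{x_{it}}V_{i,S}$, every minimizer $s$ satisfies $\nabla_{x_{it}}V_{i,S}=s_t\,g_{i,S}$ for all $t\in[T]$.
\item[(V2)] If $|S|\le d$, then $g_{i,S}\ne0$, the minimizer $s$ is unique, and $g_{i,S}^\top(x_{i\tau}-X_i^\top s)\ne0$ for all $\tau\notin S$.
\item[(V3)] If $V_O=V_{O'}$ for two patterns, then $\nabla V_O=\nabla V_{O'}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each $V_{i,S}$ is locally Lipschitz, so it is differentiable almost everywhere by Rademacher's theorem. The gradient of a locally Lipschitz function vanishes almost everywhere on its zero set, which gives (V3).

Let $s$ be a minimizer at a point of differentiability, and let $o=X_i^\top s$. Moving each token $x_{it}$ by $b_t$ gives a value at most $G_i(o+\sum_ts_tb_t)$. So the derivative of $V_{i,S}$ is nonpositive, hence zero, on the subspace $\sum_ts_tb_t=0$. It therefore factors through $\sum_ts_tb_t$, which is (V1).

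Taking all $b_t=b$ gives $G_i(o+b)\ge G_i(o)+g_{i,S}^\top b-o(\|b\|)$. Since $\ell$ is $C^1$ with $\ell'<0$, the equality $g_{i,S}=0$ would make $X_i^\top s$ a critical point of $h$. If $|S|\le d$, the affine hull of the tokens in $S$ avoids any given point for almost all data, and so it avoids all critical points. Thus $g_{i,S}\ne0$, and (V1) determines $s$. The hyperplane $\{x:g_{i,S}^\top(x-X_i^\top s)=0\}$ depends measurably on the tokens in $S$ alone, so the other tokens avoid it almost everywhere.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gen}}

Fix a dataset satisfying Lemmas~\ref{lem:geometry} and~\ref{lem:values} on which $\Lc$ does not attain its infimum. We use a standard fact about exponential families \cite[Proposition 3.2 and Theorem 3.3]{WJ08}: the map
\begin{equation}\label{eq:moment}
p\ \mapsto\ \sum_{t\in O_i}x_{it}e^{x_{it}^\top p}\Big/\sum_{t\in O_i}e^{x_{it}^\top p}
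\end{equation}
is a bijection from $D_i$ onto the relative interior of $\mathrm{conv}\{x_{it}:t\in O_i\}$.

\smallskip
\noindent\textbf{Step 1: Optimal attention maps decouple across inputs.} Let $s^\star=\lim s(W_k)$ with $E(W_k)\to0$, and let $O_i=\supp s_i^\star$. The gaps $\ip{f_{it}}{W_k}$ converge for $t\in O_i$, so $\Pi_UW_k$ converges to some $u^\star\in U$. This limit is determined by
\begin{equation}\label{eq:ustar}
\ip{f_{it}}{u^\star}=\log(s^\star_{i\alpha_i}/s^\star_{it}),\qquad t\in O_i.
\end{equation}
If $\Jc$ were empty, $u^\star$ would minimize $\Lc$. So $\Jc\ne\emptyset$. The masked gaps tend to $+\infty$, so $\Pi_{U^\perp}W_k\in\Cc_O$ for large $k$. Thus $O$ is admissible.

Take $w\in\Cc_O$. If $|O_i|>d$, then $D_i=\R^d$ and $wz_i=0$, which forces $O_i=[T]$. Call such an input \emph{full}, and call the inputs with $|O_i|\le d$ \emph{small}.

For $u\in U$, the output $X_i^\top s_i(u+rw)$ converges as $r\to\infty$ to the value of \eqref{eq:moment} at $\Pi_{D_i}uz_i$. By (G1), these limits range independently over the relative interiors of the convex hulls. By continuity, $\Lc_\star\le V_O\le\Phi(s^\star)=\Lc_\star$. Hence $V_O=\Lc_\star$, and each $s_i^\star$ attains $V_{i,O_i}$.

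\smallskip
\noindent\textbf{Step 2: Proof of (a).} Let $s'$ be another such limit, with pattern $O'$. Then $V_O=V_{O'}$. By (V1) and (V3), the vectors $g_{i,O_i}$ and $g_{i,O'_i}$ have a common value $g_i$, and $s^\star_{it}g_i=s'_{it}g_i$ for all $t$. If input $i$ is small in either pattern, then $g_i\ne0$ and $s_i^\star=s_i'$.

Otherwise, both outputs are interior maximizers of $Y_ih$ on a full-dimensional convex hull. They coincide by Assumption~\ref{ass:flat}. Both attention vectors have the form $\mathbb S(X_ip)$, so injectivity of \eqref{eq:moment} gives $s_i^\star=s_i'$. Thus $s^\star$ is unique, and (a) follows from compactness of $\Omega^n$.

\smallskip
\noindent\textbf{Step 3: A first-order lower bound.} For $j=(i,\tau)\in\Jc$, input $i$ is small. Put
\[
q_j(W)=e^{-\ip{f_j}W}=\frac{s_{i\tau}(W)}{s_{i\alpha_i}(W)},\qquad
c_j=s^\star_{i\alpha_i}\,g_i^\top(x_{i\tau}-X_i^\top s_i^\star).
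\]
By (V2), $c_j\ne0$. Let $i$ be small, let $s\in\Omega$ have mass $\epsilon<1$ outside $O_i$, and let $\hat s$ be $s$ conditioned on $O_i$. The masked tokens can be absorbed into a perturbation of the selected ones:
\[
X_i^\top s=\sum_{t\in O_i}\hat s_t\,\tilde x_{it},\qquad
\tilde x_{it}=x_{it}+\sum_{\tau\notin O_i}s_\tau(x_{i\tau}-x_{it}).
\]
By (V1), as $\epsilon\to0$,
\begin{equation}\label{eq:absorb}
G_i(X_i^\top s)\ \ge\ V_{i,O_i}(\tilde X_i)
=V_{i,O_i}(X_i)+\sum_{\tau\notin O_i}s_\tau\,g_i^\top(x_{i\tau}-X_i^\top s_i^\star)+o(\epsilon).
\end{equation}
Equality holds if $\hat s$ is a minimizer for the perturbed tokens. For full inputs, $G_i(X_i^\top s)\ge V_{i,O_i}$ by definition. Summing over $i$ gives
\begin{equation}\label{eq:first}
E(W)\ \ge\ \sum_{j\in\Jc}c_jq_j(W)-o\big(\|q(W)\|_\infty\big)\qquad\text{as }s(W)\to s^\star.
\end{equation}

\smallskip
\noindent\textbf{Step 4: The bound is attained along rays.} For $w\in\Cc_O$ and $\Delta\in u^\star+U^\perp$, put
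\[
\Psi_w(\Delta)=\sum_{j\in J(w)}c_je^{-\ip{f_j}\Delta}.
\]
We construct matrices $W_r$ such that, as $r\to\infty$,
\begin{equation}\label{eq:attain}
W_r=rw+\Delta+o(1),\qquad E(W_r)=\big(\Psi_w(\Delta)+o(1)\big)e^{-r}.
\end{equation}
Define a target attention map $\tilde s$. For full inputs let $\tilde s_i=s_i^\star$. For small inputs, give weight $s^\star_{i\alpha_i}e^{-r-\ip{f_j}\Delta}$ to each $j=(i,\tau)\in J(w)$, and weight zero to the other masked tokens. Distribute the remaining mass on $O_i$ so that equality holds in \eqref{eq:absorb}. The unperturbed minimizer is unique by (V2), so $\tilde s\to s^\star$. Also $\Phi(\tilde s)-\Lc_\star=(\Psi_w(\Delta)+o(1))e^{-r}$.

For selected tokens and for pairs in $J(w)$, the log-ratios $\log(\tilde s_{i\alpha_i}/\tilde s_{it})$ differ from $\ip{f_{it}}{rw+\Delta}$ by $o(1)$. For full inputs they agree exactly. By (G1) and affine independence, an $o(1)$ correction in $U$ removes the difference for all selected tokens. By (G2), a further $o(1)$ correction in $U^\perp$ removes it on $J(w)$. Call the result $W_r$. The other masked pairs have $\ip{f_j}w>1$, so $s(W_r)=\tilde s+o(e^{-r})$. Since $\Phi$ is Lipschitz on $\Omega^n$, \eqref{eq:attain} follows.

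\smallskip
\noindent\textbf{Step 5: Proof of (b).} By (G2), $(e^{-\ip{f_j}\Delta})_{j\in J(w)}$ can be any positive vector. As $E\ge0$, \eqref{eq:attain} forces $c_j\ge0$ on $J(w)$. Hence
\begin{equation}\label{eq:positive}
c_j>0\qquad\text{for all }j\in\Jc_+:=\bigcup_{w\in\Cc_O}J(w).
\end{equation}
A linear function that is bounded below on a polyhedron attains its minimum. So there is $\kappa>0$ with $\ip{f_j}w\ge1+\kappa$ for all $w\in\Cc_O$ and $j\in\Jc\setminus\Jc_+$.

Let $E(W)\to0$. By (a), $\Pi_UW\to u^\star$ and $\mu:=\min_{j\in\Jc}\ip{f_j}{\Pi_{U^\perp}W}\to\infty$. The matrix $\Pi_{U^\perp}W/\mu$ lies in $\Cc_O$ and has an active constraint. Therefore $\max_{j\in\Jc_+}q_j=\Theta(e^{-\mu})$, while $q_j=O(e^{-(1+\kappa)\mu})$ for $j\notin\Jc_+$. By \eqref{eq:first} and \eqref{eq:positive}, there is $c>0$ such that
\begin{equation}\label{eq:LB}
E(W)\ge c\max_{j\in\Jc}e^{-\ip{f_j}W}\qquad\text{whenever $E(W)$ is small enough.}
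\end{equation}

Now let $W\in\Fc$, with $\Delta_r$ as in Definition~\ref{def:F}. Since $\Pi_U(rW+\Delta_r)\to u^\star$, we have $W\in U^\perp$. By \eqref{eq:LB}, $\ip{f_j}W\ge1$ for all $j\in\Jc$. So $\Fc\subseteq\Cc_O$, and \eqref{eq:attain} gives the reverse inclusion. Theorem~\ref{thm:all} gives the convergence of the paths.

\smallskip
\noindent\textbf{Step 6: Proof of (c).} Let $M=\Wmm$. A matrix $\Delta$ lies in the set $\Dc$ of Appendix~\ref{app:all} exactly when some $W_r=rM+\Delta+o(1)$ satisfies $E(W_r)\le(1+o(1))e^{-r}$. By (a), \eqref{eq:first} and \eqref{eq:attain},
\[
\Dc=\{\Delta\in u^\star+U^\perp:\ \Psi_M(\Delta)\le1\}.
\]
By (G2), the numbers $y_j=\ip{f_j}\Delta$, $j\in J(M)$, can be chosen freely on $u^\star+U^\perp$. By (G3), $\ip M\Delta$ equals $\sum_j\lambda_jy_j$ plus a constant there. All $\lambda_j$ and $c_j$ with $j\in J(M)$ are positive. So the minimum of $\sum_j\lambda_jy_j$ subject to $\sum_jc_je^{-y_j}\le1$ is attained exactly at
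\[
c_je^{-y_j}=\lambda_j\Big/\sum_{j'}\lambda_{j'}.
\]
The minimizers of $\ip M\cdot$ on $\Dc$ thus form a nonempty affine subspace, which has a unique point $\Delta^\circ$ of least norm. Lemma~\ref{lem:residual} gives \eqref{eq:decomp} with $\Wfin=\Delta^\circ-\ip{\bar M}{\Delta^\circ}\bar M$. Since $\Pi_U\Wfin=u^\star$, the log-ratio equations follow from \eqref{eq:ustar}. \qed

\subsection{Proof of Corollary~\ref{cor:lin}}

For almost all datasets, the scores within each input are distinct. By Step 1 above, $s_i^\star$ has support $O_i$ and maximizes the average score on $O_i$. So $O_i=\{\alpha_i\}$, and $\alpha$ is separable. Each separable $\alpha'$ gives a limit of attention maps with risk $\frac1n\sum_i\ell(\gamma_{i\alpha'_i})$. By Theorem~\ref{thm:gen}(a), $\alpha$ is the unique minimizer of this quantity. Here $c_{i\tau}=\frac1n\ell'(\gamma_{i\alpha_i})(\gamma_{i\tau}-\gamma_{i\alpha_i})$, so \eqref{eq:positive} gives local optimality.

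Let $C_m$ be the value of the rank-constrained problem, and let $\mu(W)=\min_{j\in\Jc}\ip{f_j}W$. Since $\Phi$ is Lipschitz, $E(W)=O(e^{-\mu(W)})$. Comparing with a scaled SVM solution gives $E(K_RQ_R^\top)=O(e^{-R/C_m})$. By \eqref{eq:LB}, $\mu(K_RQ_R^\top)\ge R/C_m-O(1)$. So every limit point of $C_mK_RQ_R^\top/R$ has rank at most $m$, nuclear norm at most $C_m$ and margin at least $1$. It is therefore a solution. \qed

\section{The Regularization Path for ReLU Heads}\label{app:relu}

\subsection{Proof of Theorem~\ref{thm:relu}}

By the independence hypotheses, the linear map from $W$ to the gaps $\big((x_{i1}-x_{it})^\top Wz_i\big)_{i\in[n],\,t\ge2}$ is onto. So every attention map with positive entries is attainable, and a bounded change of its log-ratios requires only a bounded change of $W$. In particular, $\Lc_\star=\sum_i\min_{s\in\Omega}G_i(X_i^\top s)$. We claim that, uniformly in $W$,
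\begin{equation}\label{eq:sharp}
E(W)=\Theta\Big(\sum_i\dist(s_i(W),\Mc_i)\Big).
\end{equation}
The upper bound is Lipschitz continuity. For the lower bound, cover $\Omega$ by finitely many polytopes on which $Y_ih(X_i^\top s)$ is affine. Write a point of one of them as a convex combination of its vertices. The shortfall from the maximum is at least a constant times the total weight of the vertices outside $\Mc_i$. This weight is at least a constant times the distance to $\Mc_i$, because the convex hull of the other vertices lies in $\Mc_i$. Since $\ell'$ is negative and continuous, \eqref{eq:sharp} follows.

Fix $W$ and $i$, and put $b_t=\max_\tau x_{i\tau}^\top Wz_i-x_{it}^\top Wz_i$. Then $N^\zeta:=N_i^\zeta(W)=\{t:b_t\le\zeta\}$. By the preceding paragraph, $W\in\Fc$ if and only if, for each $i$, there are $s(r)\in\Omega$ with
\begin{equation}\label{eq:trop}
s_t(r)=\Theta(e^{-rb_t})\ \text{ for all }t,\qquad \dist(s(r),\Mc_i)=O(e^{-r}).
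\end{equation}

Suppose \eqref{eq:level} holds. Let $0=\zeta_0<\dots<\zeta_k$ be the values of $b_t$ below $1$, and choose $p^l\in P$ with support $N^{\zeta_l}$. Normalize
\[
\sum_{l=0}^ke^{-r\zeta_l}p^l+\sum_{t:\,b_t\ge1}e^{-rb_t}e_t
\]
to a probability vector $s(r)$. Since $P$ is convex, $s(r)$ satisfies \eqref{eq:trop}.

Conversely, suppose \eqref{eq:trop} holds. Along some sequence $r\to\infty$, nearest points $p(r)\in\Mc_i$ to $s(r)$ lie in a single piece $P$. Fix $\zeta\in[0,1)$. Then $p_t(r)=o(e^{-r\zeta})$ for $t\notin N^\zeta$, while $p_t(r)\ge ce^{-r\zeta}$ for $t\in N^\zeta$ and some $c>0$. Write $p(r)$ as a convex combination of the vertices of $P$. Any vertex whose support is not contained in $N^\zeta$ has weight $o(e^{-r\zeta})$. So each $t\in N^\zeta$ lies in the support of a vertex supported within $N^\zeta$. The average of these vertices is a point of $P$ with support $N^\zeta$. \qed

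\subsection{Proof of Corollary~\ref{cor:fail}}

Take labels $(1,-1)$ and any dataset close enough to
\[
x_{11}=(2,1),\quad x_{12}=(1,1),\quad z_1=(1,0),\qquad
x_{21}=(-2,-1),\quad x_{22}=(-3,1),\quad z_2=(\tfrac12,1).
\]
Let $f_i=(x_{i1}-x_{i2})z_i^\top$. These matrices are linearly independent, and $0<\ip{f_1}{f_2}<\|f_1\|_F^2$. We have $\Mc_1=\{e_1\}$ and $\Mc_2=\{s\in\Omega:s_2\le a\}$ for some $a\in(0,1)$. The supports occurring in $\Mc_2$ are $\{1\}$ and $\{1,2\}$, so Theorem~\ref{thm:relu} gives
\[
\Fc=\{W:\ \ip{f_1}W\ge1,\ \ip{f_2}W\ge0\}.
\]
For a rank-one matrix $f$, the unique minimizer of either norm subject to $\ip fW\ge1$ is $f/\|f\|_F^2$. This follows from $\|W\|_\star\ge\|W\|_F$ and the Cauchy--Schwarz inequality. Since $f_1/\|f_1\|_F^2\in\Fc$ and $0\notin\Fc$, Theorem~\ref{thm:all} gives $W_R^\dm/R\to f_1/\|f_1\|_F$.

Suppose a positive multiple of $f_1$ solves \eqref{gensvm}. It ranks the first token of each input strictly first, so $O_1=O_2=\{1\}$. Since $\ip{f_1}{f_2}<\|f_1\|_F^2$, the constraint for input $1$ is inactive. By convexity, this matrix also minimizes the norm subject to $\ip{f_2}W\ge1$ alone. It is then a multiple of $f_2$, which is a contradiction. \qed

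\end{document}
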